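# The Hellinger Rate of Peaks Over a Threshold Determines the Tail up to a Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a second-order condition, rescaled excesses over a high threshold approach the generalised Pareto law in Hellinger distance at a known rate. We ask what this distance, as a function of the threshold, reveals about the distribution. For every tail index $\gamma\in\mathbb R$ and every distribution with a continuous positive density, we prove that the distance tends to zero and is regularly varying if and only if the quantile density satisfies the second-order condition. For $\gamma>-1$, every continuous regularly varying function tending to zero is eventually equal to this distance for exactly two tails, up to location and scale. The characterisation extends to the Kullback–Leibler divergence when $\gamma\ge0$, but is false for the variational distance.

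## 1 Introduction

The peaks over threshold (POT) method replaces the law of the excesses over a high threshold by a generalised Pareto (GP) law, following Balkema and de Haan (1974) and Pickands (1975). The error of this replacement is usually controlled by a second-order condition (de Haan and Stadtmüller, 1996), which also underlies the asymptotic theory of POT inference (e.g., Dombry et al., 2025).

Under such conditions, de Haan and Resnick (1996) obtained rates for maxima in the uniform and variational distances. For excesses, Raoult and Worms (2003) treated the uniform distance and Bobbia et al. (2021) the Wasserstein distance. Padoan and Rizzelli (2023), our starting point, bounded the Hellinger distance between the GP density and the density of the excesses scaled by the reciprocal hazard rate. The closest converse we know is due to Falk and Marohn (1993), who deduce a rate in the von Mises conditions from a rate of convergence of the extremes. That result compares orders of magnitude. In reliability theory, Ebrahimi (1996) and Belzunce et al. (2004) asked the related question of whether the entropy of the residual life determines a distribution.

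The question of this article is how much of the tail can be recovered from the Hellinger distance alone. The distance is one nonnegative number per threshold, whereas the second-order condition asserts that a signed remainder converges to a function of prescribed shape. We show that regular variation of the former is nevertheless equivalent to the latter, without any monotonicity or sign assumption. For $\gamma>-1$ we then solve the inverse problem exactly: any continuous regularly varying rate can be prescribed, and it determines the tail up to one sign. The proofs also give the exact asymptotic constant of the distance for all $\gamma$.

Section 2 fixes the setting, Section 3 states the results and Section 4 proves them.

## 2 Background

Let $X$ have distribution function $F$ with upper end-point $x^*\le\infty$. We call $F$ *admissible* if it has no atom at $x^*$ and has a continuous positive density $f$ on some interval $(x_0,x^*)$. Put $U(v)=F^{\leftarrow}(1-1/v)$ and
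$$
s(t)=\frac{1-F(t)}{f(t)},\qquad l_t(x)=\frac{s(t)f(t+s(t)x)}{1-F(t)},\quad x>0 .
$$
Thus $l_t$ is the density of $(X-t)/s(t)$ given $X>t$.

Fix $\gamma\in\mathbb R$, and let $Z$ have the GP distribution $H_\gamma(x)=1-(1+\gamma x)_+^{-1/\gamma}$, $x>0$, with density $h_\gamma$. Expressions at $\gamma=0$ or $\rho=0$ are read as limits, and $(x)_+^\nu=0$ for $x\le 0$. We write $\mathscr H^2(f_1;f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$. The variational distance $\mathscr V$ and the Kullback–Leibler divergence $\mathscr K$ satisfy $\mathscr V\le\mathscr H\le\sqrt{\mathscr K}$. Our object is
$$
\Delta(v):=\mathscr H(l_{U(v)};h_\gamma).
$$
It is continuous for large $v$ by Scheffé's lemma, and is unchanged by increasing affine transformations of $X$. No domain of attraction condition is assumed.

**Condition 2.1.** There are $\rho\le0$ and a function $A(v)\to0$, ultimately of constant sign and with $|A|$ regularly varying of index $\rho$, such that
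$$
\lim_{v\to\infty}\frac{x^{1-\gamma}U'(vx)/U'(v)-1}{A(v)}=\frac{x^\rho-1}{\rho},\qquad x>0. \tag{2.1}
$$

This is the second-order condition for $U'$, and integrating it gives the usual one for $U$. Padoan and Rizzelli (2023) assume the stronger version in which $A(v)=vU''(v)/U'(v)+1-\gamma$.

We use the uniform convergence theorem, Potter's bounds and the inversion theorem for regularly varying functions (Bingham et al., 1987, Ch. 1). We also use the following consequence of de Haan and Ferreira (2006, Theorem B.2.18): the convergence in (2.1) is locally uniform, and its numerator is $O(|A(v)|x^{1/4})$ uniformly in $x\ge1$.

## 3 Converse results for POT

### 3.1 An inversion formula

Set $\beta=\max(1+\gamma,-\gamma)$, $\kappa=1+2\gamma$ and
$$
B(v)=1-\left\{\beta\int_1^\infty\frac{U'(vx)}{U'(v)}\,x^{-\beta-\gamma}\,dx\right\}^{-1}.
$$
For $\gamma=0$ this is $1-s(t)/\mathbb E(X-t\mid X>t)$, where $t=U(v)$. The function $B$ determines the tail up to location and scale; see (4.1). Its square can be read off from $\Delta$.

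**Proposition 3.1.** *Let $\gamma>-1/2$. There are $\eta,\theta>0$ such that, for every admissible $F$ with $\Delta(v)\to0$,*
$$
B^2(v)=4\kappa\left\{\Delta^2(v)-\kappa\int_1^\infty\frac{\Delta^2(vx)}{x^{2+\kappa}}\,dx\right\}+O\Big(\big[\sup_{x\ge1}x^{-\eta}\Delta(vx)\big]^{2+\theta}\Big).
$$

If $\Delta$ is regularly varying, the right-hand side is asymptotic to a positive multiple of $\Delta^2$. The continuous function $B$ then cannot change sign. This is the mechanism behind the next theorem.

### 3.2 Convergence rates and the second-order condition

For $\gamma<0$ put $\alpha=-1/\gamma$ and $\nu=(\alpha-1)/2$. For $\gamma<-1/2$ put $c_\gamma=\alpha\int_0^\infty\{z^\nu-(z-1)_+^\nu\}^2dz$.

**Theorem 3.2.** *Let $F$ be admissible, $\gamma\in\mathbb R$ and $\rho\le0$. Condition 2.1 holds with parameter $\rho$ if and only if $\Delta$ tends to zero and is regularly varying with index $\rho/\max(1,-2\gamma)$. In that case*
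$$
\Delta^2(v)\sim\begin{cases}
\dfrac{A^2(v)}{2(1+2\gamma)(1-2\rho)(1+\gamma-\rho)},&\gamma>-1/2,\\[2ex]
\dfrac{2A^2(v)\ln(1/|A(v)|)}{(1-2\rho)^2},&\gamma=-1/2,\\[2ex]
c_\gamma\,|A(v)/(\gamma+\rho)|^{-1/\gamma},&\gamma<-1/2 .
\end{cases}\tag{3.1}
$$

The logarithm is the one familiar from non-regular end-point estimation (Smith, 1985). It shows that $\gamma=-1/2$ must be excluded from Corollary 3.5(a) in the arXiv version of Padoan and Rizzelli (2023).

**Corollary 3.3.** *Let $F$ be admissible and $\gamma\ge0$. Condition 2.1 holds with parameter $\rho$ if and only if $\mathscr K(l_{U(v)};h_\gamma)$ tends to zero and is regularly varying with index $2\rho$. In that case $\mathscr K(l_{U(v)};h_\gamma)\sim2\Delta^2(v)$.*

This includes the cases $\gamma=0$ and $\rho=0$, which their general Kullback–Leibler bound excludes. In Theorem 3.2, the Hellinger distance cannot be replaced by $\mathscr V$, and continuity of $f$ cannot be dropped.

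**Example 3.4.** Let $\gamma=1$ and, for large $x$, let $f(x)=x^{-2}\{1+\psi(x)/\ln x\}$. Here $\psi(x)$ is either $\tanh(x\sin x)$ or the function equal to $1$ where $\sin x\ge0$ and to $-1$ elsewhere. Write $\varepsilon=1/\ln t$ and $\sigma_t(z)=\operatorname{sgn}\sin(tz)$.

In $L^2((1,\infty),z^{-2}dz)$ we have $\psi(tz)\ln t/\ln(tz)-\sigma_t(z)\to0$ in norm, and $\sigma_t\to0$ weakly. Hence $t(1-F(t))=1+o(\varepsilon)$ and $s(t)/t=1-\varepsilon\psi(t)+o(\varepsilon)$. The densities of $X/t$ given $X>t$ and of $1+s(t)Z/t$ are therefore
$$
z^{-2}\{1+\varepsilon\sigma_t(z)+o(\varepsilon)\}\quad\text{and}\quad z^{-2}\{1-\varepsilon\psi(t)(1-2/z)+o(\varepsilon)\},
$$
with remainders in that $L^2$ space and both braces uniformly $1+O(\varepsilon)$. Since $|\sigma_t+c|=1+c\sigma_t$ almost everywhere when $|c|\le1$, we obtain, with $t=U(v)\sim v$,
$$
\mathscr V(l_t;h_1)\sim\frac1{2\ln v},\qquad \Delta^2(v)\sim\frac{1+\psi^2(t)/3}{4\ln^2v}.
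$$
So $\mathscr V$ is slowly varying for the smooth choice of $\psi$, and $\Delta$ is slowly varying for the discontinuous choice.

Condition 2.1 fails for both. Indeed $U'(v)=1-\varepsilon\psi(t)+o(\varepsilon)$, so (2.1) would force $A=O(\varepsilon)$. But the numerator of (2.1) is of exact order $\varepsilon$ along suitable $x=x(v)\to1$, contradicting local uniformity.

### 3.3 Tails with a prescribed rate

**Theorem 3.5.** *Let $\gamma>-1$, and let $D$ be a positive, continuous, regularly varying function with $D(v)\to0$.*

*(a) There are admissible distributions $F_+$ and $F_-$ for which $\Delta(v)=D(v)$ for all large $v$. They satisfy Condition 2.1 with $A>0$ and $A<0$, respectively.*

*(b) Every admissible $F$ with $\Delta(v)=D(v)$ for all large $v$ coincides near its upper end-point with an increasing affine image of exactly one of $F_+$ and $F_-$.*

Thus, up to location and scale, the admissible tails satisfying Condition 2.1 correspond bijectively to pairs consisting of a sign and a germ at infinity of such a function $D$. We do not settle whether Theorem 3.5 extends to $\gamma\le-1$.

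**Example 3.6.** The normal law has $\gamma=\rho=0$ and $A(v)\sim-1/(2\ln v)$, so $\Delta(v)\sim1/(\sqrt8\ln v)$. Exactly one other admissible tail has the same distance from $h_0$ at every sufficiently high quantile. It has $A(v)\sim1/(2\ln v)$, so (4.1) and Lemma 4.3 give $-\ln(1-F(x))=x^{2/3+o(1)}$. This twin of the normal law has no finite exponential moment of positive order.

## 4 Proofs

### 4.1 Additional notation

Put $T(\tau)=U(e^\tau)$, so that $T'=s(T)$, and let
$$
b(\tau)=e^{-\gamma\tau}T'(\tau),\qquad d(\tau)=\Delta(e^\tau),\qquad m(\tau)=B(e^\tau).
$$
For a function $\phi$, write $\phi_\tau=\phi(\tau+\cdot)$ and $\mathcal E_c\phi(\tau)=\int_0^\infty e^{-cy}\phi(\tau+y)\,dy$.

If $\bar b=\beta\mathcal E_\beta b$ is finite, then $m=1-b/\bar b$ is continuous and $\bar b'=\beta m\bar b$. This gives the Karamata-type representation
$$
T'(\tau)=c\,\{1-m(\tau)\}\exp\Big\{\gamma\tau+\beta\int_{\tau_0}^\tau m\Big\},\qquad c>0. \tag{4.1}
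$$
Conversely, any continuous $m<1$ tending to zero defines an admissible tail through (4.1). Direct integration shows that this tail has $1-b/\bar b=m$.

Fix $\eta>0$ such that $\eta<1/16$ and $2(1+\beta)\eta<1$. If $-1<\gamma<0$, require also $2\eta<-\gamma$ and $4\eta<1+\gamma$. If $\gamma>-1/2$, require also
$$
a:=\max(-\gamma,0)+2\eta<1/2.
$$
Let $\|\mu\|=\sup_{y\ge0}e^{-\eta y}|\mu(y)|$. Let $\mathcal B_\epsilon$ be the convex set of continuous $\mu$ on $[0,\infty)$ with $\sup|\mu|\le\eta$ and $\|\mu\|\le\epsilon$, where $\epsilon$ is always small. For such $\mu$ define
$$
M(y)=\int_0^y\mu,\qquad q(y)=\ln\frac{1-\mu(y)}{1-\mu(0)}+\beta M(y),\qquad x(y)=\int_0^ye^{\gamma z+q(z)}dz,
$$
$$
\Phi(\mu)=2-2\int_0^\infty e^{-y/2}\sqrt{h_\gamma(x(y))\,x'(y)}\,dy .
$$
When $\mu=m_\tau$, (4.1) gives $x(y)=\{T(\tau+y)-T(\tau)\}/T'(\tau)$. Then $l_{T(\tau)}(x(y))x'(y)=e^{-y}$, and so
$$
d^2(\tau)=\Phi(m_\tau). \tag{4.2}
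$$

Write $\phi\in\mathcal R_\rho$ if $\phi$ is ultimately positive, tends to zero, and $\phi(\ln v)$ is regularly varying of index $\rho\le0$. Potter's bounds then give
$$
\|\phi_\tau\|=O(\phi(\tau)),\qquad\mathcal E_c\phi\sim\phi/(c-\rho)\quad(c>0). \tag{4.3}
$$

For $u<1$, let $G(u)$ be the squared Hellinger distance between the laws of $Z$ and $(1-u)Z$. For small $u>0$, let
$$
g(u)=\begin{cases}u^2,&\gamma>-1/2,\\ \tfrac12u^2\ln(1/u),&\gamma=-1/2,\\ c_\gamma u^\alpha,&\gamma<-1/2.\end{cases}
$$
Constants $C,c>0$ may change from line to line.

### 4.2 Auxiliary results

**Lemma 4.1.** *We have $G(u)\ge c\min(u^2,1)$. If $\gamma\le-1/2$, then $G(u)\sim g(|u|)$ as $u\to0$.*

*Proof.* If $x_1$ is the median of $H_\gamma$, then $\sqrt{G(u)}\ge|H_\gamma(x_1/(1-u))-1/2|$. This gives the first claim.

For the second, scale invariance gives $G(u)=G(-u/(1-u))$, so we may take $u>0$. In the variable $\zeta=1+\gamma x\in(0,1)$, the two root densities are $\sqrt\alpha\,\zeta^\nu$ and $\sqrt\alpha\,(1-u)^{-\alpha/2}(\zeta-u)_+^\nu$. Substituting $\zeta=uz$,
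$$
\sqrt{G(u)}=\Big[\alpha u^\alpha\int_0^{1/u}\{z^\nu-(z-1)_+^\nu\}^2dz\Big]^{1/2}+O(u).
$$
The integrand is $(\nu^2+o(1))z^{\alpha-3}$ at infinity, and the claim follows. ∎

The next lemma turns Hellinger convergence, an averaged statement, into a pointwise bound on $m$.

**Lemma 4.2.** *Let $F$ be admissible with $d\to0$, and put $w=g^{-1}(d^2)$. Then $\bar b$ is finite, $m\to0$, and $\|m_\tau\|\le C\|w_\tau\|$ for large $\tau$.*

*Proof.* Let $t=T(\tau)$ and $t'=T(\tau+y)$ with $0\le y\le1$. The law of $X$ given $X>t$ is at distance $d(\tau)$ from the law of $t+s(t)Z$. Condition both laws on $(t',\infty)$. This event has probability at least $e^{-1}$ under the first law, and hence positive probability under the second for large $\tau$.

In a Hilbert space, the normalisations of two nonzero vectors $\phi_1,\phi_2$ are at distance at most $2|\phi_1-\phi_2|/|\phi_1|$. The conditioned laws are therefore at distance at most $4d(\tau)$. By threshold stability, the second is the law of $t'+S(y)Z$, where
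$$
S(y)=T'(\tau)+\gamma\{T(\tau+y)-T(\tau)\}.
$$
With $u(y)=1-S(y)/T'(\tau+y)$, the triangle inequality gives
$$
\sqrt{G(u(y))}\le4d(\tau)+d(\tau+y).
$$
By Lemma 4.1, $|u(y)|\le C\omega(\tau)$, where $\omega(\tau)=\max_{[\tau,\tau+1]}w$. Since $S'/S=\gamma/(1-u)$ and $S(0)=T'(\tau)$, it follows that $|\ln\{b(\tau+y)/b(\tau)\}|\le C\omega(\tau)$ for $y\le1$.

Summing over unit intervals, for all $y\ge0$ and large $\tau$,
$$
\Big|\ln\frac{b(\tau+y)}{b(\tau)}\Big|\le\min\big\{(1+y)/8,\;C\|w_\tau\|e^{\eta y}\big\}.
$$
Hence $|b(\tau+y)/b(\tau)-1|\le C\|w_\tau\|e^{(\eta+1/8)y}$. As $\beta\ge1/2$, integration gives $|m(\tau)|\le C\|w_\tau\|\to0$. Finally, use $\|w_{\tau+y}\|\le e^{\eta y}\|w_\tau\|$. ∎

**Lemma 4.3.** *Condition 2.1 holds with parameter $\rho$ if and only if $\bar b$ is finite and $m$ or $-m$ belongs to $\mathcal R_\rho$. In that case $A(e^\tau)\sim(\beta-\rho)m(\tau)$.*

*Proof.* With $v=e^\tau$ and $x=e^y$, the numerator in (2.1) is $b(\tau+y)/b(\tau)-1$. Under Condition 2.1, the bound recalled in Section 2 permits dominated convergence, and gives $\bar b/b-1\sim A(e^\tau)/(\beta-\rho)$.

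Conversely, if $\pm m\in\mathcal R_\rho$, then (4.1) gives
$$
\ln\frac{b(\tau+y)}{b(\tau)}=m(\tau)\Big\{1-e^{\rho y}+\beta\,\frac{e^{\rho y}-1}{\rho}+o(1)\Big\}.
$$
This is (2.1) with $A(e^\tau)=(\beta-\rho)m(\tau)$. ∎

For $\gamma>-1/2$, let $j$ solve
$$
j'+\gamma j=\mu(0)-\mu+\beta M,\qquad j(0)=0,
$$
and put
$$
Q(\mu)=\frac14\Big\{\frac{\mu^2(0)}{\kappa}+\int_0^\infty e^{-y}\mu^2(y)\,dy\Big\}.
$$
The operator $\phi\mapsto\int_0^ye^{-\gamma(y-z)}\phi(z)\,dz$ preserves bounds of the form $O(e^{ay})$. Thus $j$ and $j'$ are $O(\|\mu\|e^{ay})$.

The first identity below is the hazard isometry of Ritov and Wellner (1988) and Efron and Johnstone (1990). The second is in the spirit of the innovation transform of Khmaladze (1981).

**Lemma 4.4.** *If $\gamma>-1/2$, then $\int_0^\infty e^{-y}(j'-j)^2dy=\int_0^\infty e^{-y}j'^2dy=4Q(\mu)$.*

*Proof.* The first two integrands differ by $(e^{-y}j^2)'$. Next, $n=j'+\mu=\mu(0)+\beta M-\gamma j$ satisfies $n(0)=\mu(0)$ and $n'=\kappa\mu-\gamma n$. Therefore
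$$
(e^{-y}n^2)'=\kappa e^{-y}(\mu^2-j'^2).
$$
Integrate both relations. The terms at infinity vanish because $2a<1$. ∎

Define the remainder
$$
\Psi(\mu)=\begin{cases}\Phi(\mu)-Q(\mu),&\gamma>-1/2,\\ \Phi(\mu)-G(\mu(0)),&\gamma\le-1/2.\end{cases}
$$
Note that $\Psi(0)=0$.

In the next two proofs, $\mu=\mu_0+\lambda(\mu_1-\mu_0)$ with $0\le\lambda\le1$, a dot denotes $\partial/\partial\lambda$, and $\delta=\|\mu_1-\mu_0\|$. For $\gamma>-1$, the function $\sqrt{h_\gamma}$ is absolutely continuous on $[0,\infty)$, and its argument is analytic in $\lambda$. Our integrands are thus absolutely continuous in $\lambda$. By Fubini's theorem, a Lipschitz bound follows from a bound on the integrals of their derivatives.

**Lemma 4.5.** *If $\gamma>-1/2$, there is $\theta\in(0,1)$ such that*
$$
|\Psi(\mu_1)-\Psi(\mu_0)|\le C\epsilon^{1+\theta}\|\mu_1-\mu_0\|,\qquad\mu_0,\mu_1\in\mathcal B_\epsilon.
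$$
*In particular, $|\Psi|\le C\epsilon^{2+\theta}$ on $\mathcal B_\epsilon$.*

*Proof.* For all $y\ge0$,
$$
|q|\le\min\{C\epsilon e^{\eta y},\,C+\beta\eta y\},\qquad|\dot q|\le C\delta e^{\eta y}. \tag{4.4}
$$
Moreover, $q=j'+\gamma j+O(\epsilon^2e^{2\eta y})$ and $\dot q=\dot j'+\gamma\dot j+O(\epsilon\delta e^{2\eta y})$.

Choose $p\in(2,1/a)$, and put $L=p\ln(1/\epsilon)$ and $\xi=\epsilon e^{aL}=\epsilon^{1-ap}$. Let
$$
J(y)=\int_0^ye^{-\gamma(y-z)}(e^{q(z)}-1)\,dz,\qquad\text{so that}\qquad 1+\gamma x=e^{\gamma y}(1+\gamma J).
$$
On $[0,L]$, both $q$ and $J$ are $O(\epsilon e^{ay})=O(\xi)$. On that interval $h_\gamma(x)x'=e^{-y}(1+R)^2$, where $1+R=e^{q/2}(1+\gamma J)^{-\beta/(2\gamma)}$. Hence
$$
\Phi(\mu)=\int_0^Le^{-y}R^2dy+e^{-L}+\{1-H_\gamma(x(L))\}-2\int_L^\infty e^{-y/2}\sqrt{h_\gamma(x)x'}\,dy. \tag{4.5}
$$

*The first term.* On $[0,L]$, Taylor expansion gives $J=j+O(\xi\epsilon e^{ay})$ and $\dot J=\dot j+O(\xi\delta e^{ay})$. Since $\beta=1+\gamma$,
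$$
2R=j'-j+O(\xi\epsilon e^{ay}),\qquad2\dot R=\dot j'-\dot j+O(\xi\delta e^{ay}).
$$
By Lemma 4.4, the derivative of the first term of (4.5) is $\dot Q+O(\epsilon\delta\{\xi+e^{-(1-2a)L}\})$.

*The third term.* It equals $e^{-L}(1+\gamma J(L))^{-1/\gamma}$. It is therefore $O(e^{-L})$, with derivative $O(\delta e^{-(1-a)L})$.

*The last term.* The derivative of its integrand is
$$
e^{-y/2}\sqrt{x'}\,\Big\{\tfrac12\dot q\sqrt{h_\gamma(x)}+(\sqrt{h_\gamma})'(x)\,\dot x\Big\}. \tag{4.6}
$$
By the Cauchy–Schwarz inequality and the bound on the third term,
$$
\int_L^\infty e^{ay-y/2}\sqrt{h_\gamma(x)x'}\,dy\le Ce^{-(1-a)L}.
$$
So the part of (4.6) containing $\dot q$ contributes $O(\delta e^{-(1-a)L})$.

If $\gamma\ge0$, then $|\dot x|\le C\delta e^{\eta y}x$, and $x\le Ce^{\eta y}$ when $\gamma=0$. Hence $|\dot x|/(1+\gamma x)\le C\delta e^{ay}$. As $(\sqrt{h_\gamma})'=-\beta\sqrt{h_\gamma}/\{2(1+\gamma x)\}$, the other part of (4.6) obeys the same bound.

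If $\gamma<0$, then (4.4) gives $ce^{(\gamma-\eta)y}\le x'\le Ce^{(\gamma+\eta)y}$ and $|\dot x|\le C\delta$. Since $\sqrt{h_\gamma}$ is decreasing, changing variables to $x$ bounds the other part by
$$
C\delta\,\sup_{y\ge L}\{e^{-y}/x'(y)\}^{1/2}\,\sqrt{h_\gamma(x(L))}\le C\delta e^{-(1+\gamma-\eta/2)L}\le C\delta e^{-(1-a)L}.
$$

The result follows with $\theta=\min\{1-ap,\;(1-2a)p,\;(1-a)p-1\}>0$. ∎

**Lemma 4.6.** *Let $\gamma\le-1/2$.*

*(a) On $\mathcal B_\epsilon$ we have $|\Psi(\mu)|\le C\epsilon\{\epsilon+\sqrt{G(\mu(0))}\}$.*

*(b) If also $\gamma>-1$, then $|\Psi(\mu_1)-\Psi(\mu_0)|\le C\epsilon\|\mu_1-\mu_0\|$ on $\mathcal B_\epsilon$. Moreover, $G$ is Lipschitz near zero, and $G'(u)/u\ge c\ln(1/|u|)$ for almost all small $u$.*

*Proof.* Here $\beta=-\gamma$. Put
$$
u=\mu(0),\qquad z=y-M(y),\qquad P=\sqrt{(1-\mu)e^M},
$$
$$
\tilde k_u(z)=(1-ue^{\beta z})_+^\nu,\qquad k_u=(1-u)^{-\alpha/2}\tilde k_u.
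$$
Then $e^{-y}P^2dy=e^{-z}dz$ and $1+\gamma x=(e^{-\beta z}-u)/(1-u)$. Consequently $h_\gamma(x)x'=e^{-y}P^2k_u^2(z)$.

Also $G(u)=2-2\int_0^\infty e^{-z}k_u\,dz$ and $G(u)\ge\int_0^\infty e^{-z}(k_u-1)^2dz$, with equality when $u\ge0$. Using $\int_0^\infty e^{-y}P^2dy=1$, we find
$$
\Psi(\mu)=\int_0^\infty e^{-y}(P-1)^2dy+2\int_0^\infty e^{-y}P(P-1)\{k_u(z)-1\}\,dy. \tag{4.7}
$$
We have $P\le Ce^{\eta y/2}$ and $|P-1|\le C\epsilon e^{3\eta y/2}$. The Cauchy–Schwarz inequality now gives (a).

For (b), note that $0<\nu\le1/2$ and $c_0:=1-4\eta>\beta$. If $u\le0$, then $|\partial_u\tilde k_u|\le e^{\beta z}$. If $u>0$, put $z^*=\alpha\ln(1/u)$. Then $\partial_u\tilde k_u=0$ for $z>z^*$, and
$$
|\partial_u\tilde k_u|\le Ce^{\beta z}\{1+(z^*-z)^{\nu-1}\},\qquad z<z^*.
$$
Since $\partial_z\tilde k_u=\beta u\,\partial_u\tilde k_u$, we obtain, uniformly for small $u$,
$$
\int_0^\infty e^{-c_0z}\big(|\partial_uk_u|+|\partial_zk_u|\big)dz\le C,\qquad\int_0^\infty e^{-c_0z}|k_u-1|\,dz\le C|u|. \tag{4.8}
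$$
Differentiate (4.7) in $\lambda$, using
$$
|\dot P|\le C\delta e^{3\eta y/2},\qquad|\dot u|\le\delta,\qquad|\dot z|\le C\delta e^{\eta y},\qquad e^{-(1-3\eta)y}dy\le Ce^{-c_0z}dz.
$$
By (4.8), every term is $O(\epsilon\delta)$.

The bounds (4.8) also show that $G$ is Lipschitz and that, for almost all small $u>0$,
$$
G'(u)=2(1-u)^{-\alpha/2}\int_0^{z^*}e^{-z}(\tilde k_u-1)\,\partial_u\tilde k_u\,dz+O(u).
$$
On $(0,z^*)$ we have $1-\tilde k_u\ge\nu ue^{\beta z}$ and $-\partial_u\tilde k_u\ge\nu e^{\beta z}$. As $2\beta\ge1$, the integral is at least $\nu^2uz^*$. Negative $u$ are covered by $G(u)=G(-u/(1-u))$. ∎

### 4.3 Proof of Proposition 3.1

By Lemma 4.2, $m_\tau\in\mathcal B_\epsilon$ with $\epsilon=C\|d_\tau\|$. Put $r(\tau)=\Psi(m_\tau)$. Then (4.2) reads
$$
4\kappa(d^2-r)=(I+\kappa\mathcal E_1)m^2.
$$
On bounded continuous functions, $\mathcal E_1$ and $\mathcal E_{1+\kappa}$ commute and satisfy $\mathcal E_1-\mathcal E_{1+\kappa}=\kappa\mathcal E_1\mathcal E_{1+\kappa}$. The last display is therefore equivalent to
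$$
m^2=\mathcal A(d^2-r),\qquad\mathcal A:=4\kappa(I-\kappa\mathcal E_{1+\kappa}). \tag{4.9}
$$
By Lemma 4.5, $|r(\tau+y)|\le C\|d_\tau\|^{2+\theta}e^{3\eta y}$. Hence $\mathcal Ar(\tau)=O(\|d_\tau\|^{2+\theta})$, which is the claim. ∎

### 4.4 Proof of Theorem 3.2

The function $g$ is regularly varying at zero with index $2/\max(1,-2\gamma)$. The stated property of $\Delta$ is thus equivalent to $w=g^{-1}(d^2)\in\mathcal R_\rho$.

Assume Condition 2.1. By Lemma 4.3 and (4.3), $m_\tau\in\mathcal B_\epsilon$ with $\epsilon=C|m(\tau)|$. If $\gamma>-1/2$, Lemma 4.5 gives
$$
d^2\sim\frac{m^2}4\Big(\frac1\kappa+\frac1{1-2\rho}\Big)=\frac{(\beta-\rho)\,m^2}{2\kappa(1-2\rho)}.
$$
If $\gamma\le-1/2$, then $u^2=o(g(u))$, so Lemmas 4.1 and 4.6(a) give $d^2\sim g(|m|)$. In both cases $w\in\mathcal R_\rho$, and substituting $m\sim A/(\beta-\rho)$ yields (3.1).

Conversely, assume $w\in\mathcal R_\rho$. By Lemma 4.2 and (4.3), $m_\tau\in\mathcal B_\epsilon$ with $\epsilon=Cw(\tau)$. If $\gamma>-1/2$, Proposition 3.1 and (4.3) give
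$$
m^2\sim\mathcal Ad^2\sim\frac{4\kappa(1-2\rho)}{1+\kappa-2\rho}\,d^2.
$$
If $\gamma\le-1/2$, then $G(m)=O(d^2)$ by Lemma 4.1. Lemma 4.6(a) then gives $G(m)=d^2+O(w^2+wd)\sim d^2$, whence $|m|\sim w$.

In both cases $|m|\in\mathcal R_\rho$. Being continuous and ultimately nonzero, $m$ is ultimately of constant sign. Lemma 4.3 now yields Condition 2.1. ∎

### 4.5 Proof of Corollary 3.3

Suppose $\mu=m_\tau\in\mathcal B_\epsilon$, and keep the notation of Lemma 4.5. Put $\chi=x'/(1+\gamma x)=e^q/(1+\gamma J)$. Then $h_\gamma(x)x'=\chi\exp(-\int_0^y\chi)$, so Fubini's theorem gives
$$
K(\tau):=\mathscr K(l_{T(\tau)};h_\gamma)=\int_0^\infty e^{-y}(\chi-1-\ln\chi)\,dy.
$$
For $\gamma\ge0$, the quantity $1+\gamma J(y)$ is an average of values of $e^q$ on $[0,y]$. Hence $|\ln\chi|\le2\max_{[0,y]}|q|$. By (4.4), the integrand is at most $C\epsilon^2e^{-y+2(1+\beta)\eta y}$, so the range $y>L$ contributes $o(\epsilon^2)$.

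On $[0,L]$ we have $\ln\chi=j'+O(\xi\epsilon e^{ay})$. Lemmas 4.4 and 4.5 therefore give
$$
K(\tau)=2Q(m_\tau)+o(\epsilon^2)=2d^2(\tau)+o(\epsilon^2).
$$
Under Condition 2.1 we may take $\epsilon=Cd(\tau)$. If instead $K\in\mathcal R_{2\rho}$, then $d^2\le K$, Lemma 4.2 and (4.3) allow $\epsilon=C\sqrt{K(\tau)}$. Either way $K\sim2d^2$, and Theorem 3.2 applies. ∎

### 4.6 Proof of Theorem 3.5

Write $D(\tau)$ for $D(e^\tau)$, and put
$$
\hat w=\begin{cases}(\mathcal AD^2)^{1/2},&\gamma>-1/2,\\ g^{-1}(D^2),&-1<\gamma\le-1/2.\end{cases}
$$
For large $\tau$ this function is positive and continuous. It belongs to some $\mathcal R_\rho$.

Fix a sign. Let $\mathcal M$ be the set of continuous $m$ on $[\tau_0,\infty)$ with $\hat w/2\le\pm m\le2\hat w$. It is complete for the metric $\operatorname{dist}(m_1,m_2)=\sup|m_1-m_2|/\hat w$. By (4.3), with constants independent of large $\tau_0$,
$$
m_\tau\in\mathcal B_{C\hat w(\tau)},\qquad\|(m_1-m_2)_\tau\|\le C\hat w(\tau)\operatorname{dist}(m_1,m_2).
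$$
Let $r[m](\tau)=\Psi(m_\tau)$. This is continuous in $\tau$, because $\tau\mapsto m_\tau$ is continuous for $\|\cdot\|$ and $\Psi$ is Lipschitz. Define
$$
\Gamma m=\begin{cases}\pm\{\mathcal A(D^2-r[m])\}^{1/2},&\gamma>-1/2,\\ G_\pm^{-1}(D^2-r[m]),&-1<\gamma\le-1/2.\end{cases}
$$
Here $G_\pm^{-1}$ inverts $G$ on the chosen side of zero, which is possible by Lemma 4.6(b). By (4.2) and (4.9), the tail built from $m\in\mathcal M$ through (4.1) has $d=D$ on $[\tau_0,\infty)$ if and only if $\Gamma m=m$.

*Case $\gamma>-1/2$.* Lemma 4.5 and (4.3) give
$$
|\mathcal Ar[m]|\le C\hat w^{2+\theta},\qquad|\mathcal Ar[m_1]-\mathcal Ar[m_2]|\le C\hat w^{2+\theta}\operatorname{dist}(m_1,m_2).
$$
Thus $\Gamma m\sim\pm\hat w$ uniformly over $\mathcal M$. The Lipschitz constant of $\Gamma$ is at most $C\sup_{\tau\ge\tau_0}\hat w^\theta$.

*Case $-1<\gamma\le-1/2$.* Lemma 4.6(b) gives
$$
|r[m]|\le C\hat w^2=o(D^2),\qquad|r[m_1]-r[m_2]|\le C\hat w^2\operatorname{dist}(m_1,m_2).
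$$
By Lemma 4.1, again $\Gamma m\sim\pm\hat w$ uniformly. On $\hat w/2\le\pm u\le2\hat w$ we have $|G'(u)|\ge c\hat w\ln(1/\hat w)$ almost everywhere. The Lipschitz constant of $\Gamma$ is therefore at most $C\sup_{\tau\ge\tau_0}1/\ln(1/\hat w)$.

In both cases, for every sufficiently large $\tau_0$, the map $\Gamma$ is a contraction of $\mathcal M$ into itself. Its fixed point $m_\pm\sim\pm\hat w$ defines $F_\pm$ through (4.1). Lemma 4.3 gives Condition 2.1 and the sign of $A$, proving (a).

Now let $F$ be admissible with $d=D$ ultimately. The proof of Theorem 3.2 shows that its function $m$ satisfies $m\sim\pm\hat w$ for one of the two signs. So $m$ is a fixed point of $\Gamma$ on some half-line. Since $\Gamma m(\tau)$ depends only on $m_\tau$, the restriction of $m_\pm$ to that half-line is also a fixed point. By uniqueness, $m=m_\pm$ ultimately.

By (4.1), $T$ is then ultimately an increasing affine image of the corresponding function for $F_\pm$. The two alternatives exclude each other, because $m$ is invariant under such maps and $m_-<0<m_+$. This proves (b). ∎
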